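# OPTIMAL CONVERGENCE RATES IN ESTIMATING PORTFOLIO VOLATILITY FROM NOISY HIGH-FREQUENCY DATA ON MANY ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large volatility matrices are estimated mainly to measure the risk of portfolios, and $n^{-1/4}$ is regarded as the best rate attainable from $n$ noisy prices per asset. This paper finds the minimax rate for the integrated variance of any given portfolio $w$ of $p$ assets. Prices are continuous Itô processes with bounded moments, noises are independent over time and across assets, and no sparsity or factor structure is assumed. For noise of fixed size and independent uniformly distributed trade times, the rate is $n^{-1/4}\|w\|_1\|w\|_{4/3}$. For equal weights this is $(np)^{-1/4}$, which beats $n^{-1/2}$ when $p/n\to\infty$; without noise the rate is $n^{-1/2}(p\log p)^{-1/4}$. The rate $(np)^{-1/4}$ persists for $p\le n^3$ under unknown, price-dependent trading intensities that are Lipschitz and bounded above and below. For every fixed sampling scheme with gaps of order $1/n$, synchronized or not, the minimax rate has the additional term $n^{-1/2}\|w\|_1^2$. Unequal sample sizes and noise levels are covered. We also show that, on a regular grid with noise of fixed size and $n,p\to\infty$, a matrix computed pair by pair cannot be rate optimal both for its entries and for the equally weighted portfolio.

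## 1. INTRODUCTION

Transaction records for thousands of assets make it possible to measure the risk of a large portfolio day by day. The records are contaminated by microstructure noise, and different assets trade at different times. For one asset with $n$ noisy prices, the optimal rate for integrated volatility is $n^{-1/4}$ (Gloter and Jacod, 2001; Zhang, 2006; Reiss, 2011). Methods for several nonsynchronized assets include Hayashi and Yoshida (2005) and Christensen, Kinnebrock, and Podolskij (2010). For a fixed number of assets, Bibinger, Hautsch, Malec, and Reiss (2014) derive the efficiency bound and show that correlated assets can lower the asymptotic variance.

For a large number $p$ of assets, Tao, Wang, and Chen (2013) improve on Wang and Zou (2010) by estimating every entry of the integrated volatility matrix $\Gamma$ at rate $n^{-1/4}$ under finite moment conditions. They appeal to the univariate lower bound for optimality in the sample size, and they suggest transforming $\Gamma$ by economic factors. Later work gives minimax rates for sparse matrices (Tao, Wang, and Zhou, 2013) and robustness to heavy tails (Fan and Kim, 2018; Shin, Kim, and Fan, 2023). The error for a portfolio variance $w^T\Gamma w$ is then bounded by $\|w\|_1^2$ times the largest entrywise error, as in Fan, Li, and Yu (2012). In this literature a large $p$ and nonsynchronized trading are both costs. Yet the data contain $np$ prices, and all of them carry information on a diversified portfolio or a factor. To our knowledge, the best rate for such quantities has not been determined.

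In this paper we determine it. Suppose that the noises are independent, with variance of order one, and that $\|w\|_1=1$. If trades arrive independently and uniformly over the day, the minimax rate for $w^T\Gamma w$ is
$$
(n\,p_w)^{-1/4},\qquad p_w=\Big(\sum_{i=1}^p|w_i|^{4/3}\Big)^{-3}\in[1,p],
$$
for all $n\ge6$ and all $p$. The portfolio can thus be measured as accurately, up to a constant, as one asset with $np_w$ trades. There is no floor at $n^{-1/2}$, and an equally weighted index has consistently estimable volatility even if each constituent trades only six times. For every fixed sampling scheme with gaps of order $1/n$, the rate is instead $(np_w)^{-1/4}+n^{-1/2}$. What removes the floor is therefore the randomness of the trade times.

Two natural procedures miss these rates. Plugging $w$ into an entrywise optimal matrix computed pair by pair gives no gain over $n^{-1/4}$ for equal weights. Forming the portfolio first does diversify the noise, but it can at best replace $p_w$ by $\|w\|_2^{-2}$, which may be as small in order as $\sqrt{p_w}$. We prove both statements for synchronous regular sampling. The optimal estimator gives each asset its own time resolution, and this can be much finer than the interval between its trades.

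Several ingredients are borrowed. Our quadratic form combines pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter, 2009) with the first-order correction of Zhou (1996), and it is related to the estimator of Christensen et al. (2010). Our local averages use the difference estimator of survey sampling (Cassel, Särndal, and Wretman, 1976) and stratified Monte Carlo integration (Haber, 1966). That random sampling reveals frequencies above the mean sampling rate goes back to Shapiro and Silverman (1960). Lo and MacKinlay (1990) show, in a one-factor model with random nontrading, that the observed return of a large portfolio is an autoregressive filter of the factor.

Section 2 sets out the model, and Section 3 constructs the estimator. Section 4 states the minimax rates, and Section 5 works out examples. Section 6 contains the proofs.

## 2. THE MODEL SETUP

The vector $X(t)=(X_1(t),\dots,X_p(t))^T$ of efficient log prices satisfies
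$$
dX(t)=\mu_t\,dt+\sigma_t^T\,dB_t,\qquad t\in[0,1]. \tag{1}
$$
Here $B$ is a standard Brownian motion of any finite dimension with respect to a filtration $(\mathcal F_t)$, and $\mu,\sigma$ are progressively measurable. Put $\gamma(t)=\sigma_t^T\sigma_t$ and $\Gamma=\int_0^1\gamma(t)\,dt$. The volatilities and correlations may depend on past prices and need not be continuous.

Asset $i$ is observed at times $0<t_{i1}<\dots<t_{in_i}\le1$, where $n_i\ge6$, and the data are these times together with
$$
Y_i(t_{i\ell})=X_i(t_{i\ell})+\varepsilon_i(t_{i\ell}). \tag{2}
$$
The noises have mean zero and are identically distributed for each $i$. They are independent of each other, of $\mathcal F_1$, and of the times. We are given bounds $\eta_i\in[0,1]$ on their variances. The times may be fixed or random.

For a given vector $w$ of portfolio weights, the target is
$$
V=w^T\Gamma w .
$$
We assume that all $w_i\neq0$. This loses nothing, since other assets can be ignored in the upper bounds and given constant prices in the lower bounds.

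## 3. PORTFOLIO-SPECIFIC VOLATILITY MATRIX ESTIMATION

### 3.1. Block Realized Volatility Matrix

For an integer $N$, let $h=1/N$ and define
$$
I_k=((k-1)h,\,kh],\qquad \phi_k=h^{-1}(1_{I_k}-1_{I_{k-1}}),\qquad D_{ik}=\int_0^1\phi_k(t)X_i(t)\,dt,
$$
the last two for $k=2,\dots,N$. Thus $D_{ik}$ is the increment between adjacent block averages of $X_i$.

We split the data on each asset into two halves, which yield estimates $\hat D_{ik}$ and $\hat D'_{ik}$ of these increments. Each asset receives its own number $N_i$ of blocks. For the pair $(i,j)$ we use $N=\min(N_i,N_j)$ and set
$$
\hat\Gamma_{ij}=\sum_{k=3}^{N-1}\hat D_{ik}\big(\hat D'_{j,k-1}+\hat D'_{jk}+\hat D'_{j,k+1}\big),\qquad \hat V=\sum_{i,j}w_iw_j\hat\Gamma_{ij}. \tag{3}
$$
If $N\le3$, the sum is empty and $\hat\Gamma_{ij}=0$.

### 3.2. Estimation of the Block Increments

We describe each construction for the first half of asset $i$. The second half is treated in the same way.

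*Block means, for fixed times.* The halves are the odd-numbered and the even-numbered observations. The estimate $\hat D_{ik}$ is the mean of the half's prices in $I_k$ minus their mean in $I_{k-1}$.

*Stratified estimates, for random times.* Let $m$ be the largest odd integer not exceeding $n_i/2$. The halves are two disjoint sets of $m$ observations drawn at random. Write the times in a half as $s_1<\dots<s_m$, and call $s_2,s_4,\dots,s_{m-1}$ the anchors. The anchors cut $[0,1]$ into strata, and each stratum $J$ contains exactly one further time $u_J$. Let $r_J$ be the left endpoint of $J$, except in the first stratum, where it is the right endpoint. Define
$$
\hat D_{ik}=\sum_J\Big[Y_i(r_J)\int_J\phi_k+|J|\,\phi_k(u_J)\{Y_i(u_J)-Y_i(r_J)\}\Big]. \tag{4}
$$
For uniform trade times, $u_J$ is uniform on $J$ given the anchors. Hence (4) is unbiased for $D_{ik}$ given the prices, even when most blocks contain no trade. No trading intensity has to be estimated.

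*Pair estimates, for uniform times and very small noise.* Use the same random halves. Let $x_k=(k-1)h$, and let $\pi_k$ be the probability density on $[0,1]$ proportional to
$$
\frac{1\{|t-x_k|\le\max(h,1/n_i)\}}{\eta_i+h+|t-x_k|}.
$$
Define
$$
\hat D_{ik}=\frac1{m(m-1)}\sum_{\ell\ne\ell'}\phi_k(s_\ell)\,\pi_k(s_{\ell'})\,\{Y_i(s_\ell)-Y_i(s_{\ell'})\}. \tag{5}
$$
This gives extra weight to trades that happen to be close together.

### 3.3. Selection of the Block Lengths

The three constructions have effective noise levels
$$
\nu_i=\frac{\eta_i}{n_i},\qquad \bar\nu_i=\frac{\eta_i+1/n_i}{n_i},\qquad 
\nu_i^*(h)=\Big[n_i^2\log\Big(1+\frac1{n_i(\eta_i+h)}\Big)\Big]^{-1},
$$
respectively. For noise levels $\nu_i(\cdot)$ of any of these forms, we define a rate $R$ and block lengths $b_i$ by
$$
R\,b_i^{3/2}=|w_i|\,\nu_i(b_i),\qquad \sum_i\frac{b_i^2}{\nu_i(b_i)}=1. \tag{6}
$$
For constant levels the solution is
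$$
R(\nu)=\Big(\sum_{i=1}^p|w_i|^{4/3}\nu_i^{1/3}\Big)^{3/4},\qquad b_i(\nu)=\Big(\frac{|w_i|\nu_i}{R(\nu)}\Big)^{2/3}, \tag{7}
$$
and likewise for $\bar\nu$. If $\nu_i=0$, we put $b_i=0$ and omit asset $i$ from the sum in (6).

For $\nu^*$, the function $h/\nu_i^*(h)$ is increasing, because $x\log(1+1/x)$ is. The first equation in (6) therefore makes each $b_i$ a continuous decreasing function of $R$, ranging from $\infty$ to $0$. The second equation then has a unique solution, which we denote by $R^*$ and $b_i^*$. In all three cases $h^2/\nu_i(h)$ is increasing and is at least one at $h=1$, so $b_i\le1$.

We take $N_i=\lfloor1/b_i(\bar\nu)\rfloor$ with (4) and $N_i=\lfloor1/b_i^*\rfloor$ with (5). With block means we take
$$
N_i=\max\big\{1,\lfloor1/\max(b_i(\nu),\,6C_2/n_i)\rfloor\big\},
$$
where $C_2$ is the constant in Assumption A3 below.

## 4. ASYMPTOTIC THEORY

Write $\|w\|_q=(\sum_i|w_i|^q)^{1/q}$ for a vector and $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$ for a random variable. We use Assumption A1 together with one of Assumptions A2 and A3.

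**Assumption A1.** For all $i$ and $t$, $\mathbb E[\gamma_{ii}(t)^2]\le1$ and $\mathbb E[\mu_i(t)^4]\le1$. The noise of asset $i$ has variance at most $\eta_i$.

**Assumption A2** (random times). Given $\mathcal F_1$, the times of different assets are independent, and those of asset $i$ are the order statistics of $n_i$ independent draws from a density $f_i$. The densities are unknown and $\mathcal F_1$-measurable. For constants $C_1\ge1$ and $0\le L\le C_1$,
$$
1/C_1\le f_i(t)\le C_1,\qquad |f_i(t)-f_i(s)|\le L|t-s|.
$$

**Assumption A3** (fixed times). The times are given and nonrandom, and $t_{i\ell}-t_{i,\ell-1}\le C_2/n_i$ for $\ell=1,\dots,n_i+1$, where $t_{i0}=0$ and $t_{i,n_i+1}=1$.

**Remark 1.** Assumption A1 is the weakest case, $\beta=2$, of the moment condition of Tao, Wang, and Chen (2013), except that we need only two moments of the noise. Other bounds than one are handled by rescaling each asset. Assumption A3 corresponds to their sampling condition, without requiring comparable $n_i$. Assumption A2 describes Cox processes conditioned on their counts, and $L=0$ means uniform times. It lets the intensities depend on the price and volatility paths, but it does not let volatility react to individual trades.

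The minimax risk is
$$
\mathcal M=\inf_{\check V}\ \sup\ \|\check V-V\|_{L^2}.
$$
The infimum is over all estimators, possibly randomized. The supremum is over all models (1)–(2) that satisfy the stated assumptions. Below, $c$ and $C$ are positive constants that depend only on $C_1$ or $C_2$, and $\asymp$ denotes bounds in both directions with such constants. The results hold for every $p$, $w$, $(n_i)$, and $(\eta_i)$.

THEOREM 1. *Under Assumptions A1 and A2, the estimator (3)–(4) satisfies*
$$
\|\hat V-V\|_{L^2}\le C\|w\|_1\Big\{R(\bar\nu)+L\sum_i\frac{|w_i|}{n_i}\Big\},
$$
*and $\mathcal M\ge c\|w\|_1R(\nu)$. In particular, if $\eta_i\ge1/n_i$ for all $i$ and $L\sum_i|w_i|/n_i\le R(\nu)$, then*
$$
\mathcal M\asymp\|w\|_1\Big\{\sum_{i=1}^p|w_i|^{4/3}\Big(\frac{\eta_i}{n_i}\Big)^{1/3}\Big\}^{3/4}.
$$

THEOREM 2. *Under Assumption A1, for every set of times satisfying Assumption A3,*
$$
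\mathcal M\asymp\|w\|_1\Big\{R(\nu)+\sum_i\frac{|w_i|}{\sqrt{n_i}}\Big\}.
$$
*The estimator (3) with block means attains this rate.*

THEOREM 3. *Under Assumption A1 and Assumption A2 with $L=0$, for all noise levels $\eta_i\in[0,1]$,*
$$
\mathcal M\asymp\|w\|_1R^*.
$$
*The estimator (3) with (5) attains this rate.*

**Remark 2.** In Theorem 1, the staleness of prices acts like additional noise of variance $1/n_i$. The term in $L$ is a bias from intensities that vary between trades, and we do not claim that it is sharp. Theorem 2 shows that staggering the trades in a fixed pattern does not help in the worst case, because volatility may be aligned with that pattern.

**Remark 3.** The exponent $4/3$ comes from balancing two errors. Discretization errors of different assets can be strongly correlated and contribute $\sum_i|w_i|b_i^{1/2}$. Noise errors are independent and contribute $(\sum_iw_i^2\nu_i/b_i)^{1/2}$. The lower bound uses correlations that depend on past prices to align the discretization errors at all time scales at once.

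**Remark 4.** The proofs show that the same matrix $\hat\Gamma$ obeys the upper bounds for every portfolio $u$ with $|u_i|\le|w_i|$. By polarization, its symmetrization does so for the covariance of any two such portfolios. One matrix therefore serves all factor-mimicking portfolios with weights of order $1/p$, each in mean square.

For a diversified portfolio, the individual entries of $\hat\Gamma$ are very noisy. The next theorem shows that some sacrifice of this kind is necessary. Call a matrix estimator *pairwise* if its $(i,j)$ entry depends only on the data of assets $i$ and $j$.

THEOREM 4. *Let $t_{i\ell}=\ell/n$, $w_i=1/p$, and let the noises be standard normal. Consider the models $X_1=\dots=X_p=\sigma B$ with a scalar Brownian motion $B$ and constant $\sigma^2\in[1/2,1]$. Suppose that a pairwise estimator satisfies $\|\check\Gamma_{ij}-\Gamma_{ij}\|_{L^2}\le Kn^{-1/4}$ for all $i,j,\sigma$, where $K\ge1$. Then for $n\ge n_0(K)$ and every $p$,*
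$$
\sup_\sigma\|w^T\check\Gamma w-V\|_{L^2}\ge cK^{-1/3}n^{-1/4}.
$$

**Remark 5.** The multiscale estimator of Tao, Wang, and Chen (2013) is pairwise, and their Theorem 1 gives the entrywise bound required here. Its plug-in rate for equal weights is thus no better than $n^{-1/4}$. By Theorem 2, the optimal rate on the same data is $(np)^{-1/4}+n^{-1/2}$.

## 5. EXAMPLES

The examples are analytical and concern rates only. We do not study sharp constants or limit distributions.

COROLLARY 1. *Let $n_i=n$, $\eta_i=\eta\in[0,1]$, and $w_i=1/p$, and suppose that Assumption A1 holds. For fixed times satisfying Assumption A3,*
$$
\mathcal M\asymp\Big(\frac{\eta}{np}\Big)^{1/4}+n^{-1/2}.
$$
*For uniform random times,*
$$
\mathcal M\asymp n^{-1/2}\Big[p\log\Big(1+\frac1{n\eta+p^{-1/2}}\Big)\Big]^{-1/4}.
$$

The second rate is $(\eta/(np))^{1/4}$ when $\eta\ge1/n$, and it is $n^{-1/2}(p\log p)^{-1/4}$ when $\eta=0$ and $p\ge2$. It beats $n^{-1/2}$ as soon as $p$ is large compared with $1+n\eta$. The product $n\eta$ is the ratio of the noise variance to the variance of one efficient return, so the gain does not require $p>n$ when the noise is small. For bounded $n$, consistency as $p\to\infty$ is possible under uniform times and impossible under fixed times. For $\eta=1$ and $L>0$, Theorem 1 still gives the optimal rate $(np)^{-1/4}$ whenever $p\le n^3$.

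Next let $n_i=n$, $\eta_i=1$, and $\|w\|_1=1$, so that $R(\nu)=(np_w)^{-1/4}$. Take $t_{i\ell}=\ell/n$ and consider estimators that use only the portfolio series $\sum_iw_iY_i(\ell/n)$. When $X_i=\operatorname{sign}(w_i)X$ for a scalar process $X$ and the noise is Gaussian, this series is one asset with noise variance $\|w\|_2^2$. The lower bound in Theorem 2 uses Gaussian noise, so its case $p=1$ shows that these estimators have risk at least $c(n\|w\|_2^{-2})^{-1/4}$. Table 1 compares the two effective numbers of assets. When $p\le n$ and $1/2<\alpha<1$, forming the portfolio first loses a power of $p$.

**Table 1.** Orders of the effective numbers of assets for weights $w_i\propto i^{-\alpha}$

| Range of $\alpha$ | Optimal, $p_w$ | Portfolio first, $\lVert w\rVert_2^{-2}$ |
|---|---|---|
| $0\le\alpha<1/2$ | $p$ | $p$ |
| $1/2<\alpha<3/4$ | $p$ | $p^{2-2\alpha}$ |
| $3/4<\alpha<1$ | $p^{4-4\alpha}$ | $p^{2-2\alpha}$ |
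| $\alpha=1$ | $\log^4p$ | $\log^2p$ |

Finally, take equal weights, $\eta_i=1$, and uniform times. Let a fraction $q\le1/2$ of the assets trade $n'<n$ times and the rest $n$ times. The minimax rate is $(np)^{-1/4}+q^{3/4}(n'p)^{-1/4}$. The illiquid assets cost nothing in rate as long as $q\le(n'/n)^{1/3}$.

## 6. PROOFS

The values of $c$ and $C$ may differ between occurrences. By homogeneity we take $\|w\|_1=1$, and we put $a_i=|w_i|$. Write $\mathcal F=\mathcal F_1$, and let $\mathbb E_{\mathcal F}$ denote conditional expectation given $\mathcal F$.

Let $I$ be an interval and $g$ a nonrandom function supported on $I$ with $|g|\le1$. By Assumption A1 and the Burkholder–Davis–Gundy and Minkowski inequalities, the martingale part of $\int g\,dX_i$ has $L^4$ norm at most $C|I|^{1/2}$, and its drift part has $L^4$ norm at most $|I|$. In the same way,
$$
\Big\|\sup_{s,t\in I}|X_i(t)-X_i(s)|\Big\|_{L^4}\le C|I|^{1/2}. \tag{8}
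$$

### 6.1. Upper Bounds

LEMMA 1. *Suppose that the $2p$ halves are independent given $\mathcal F$. Suppose also that, for each half of asset $i$ and each $4\le N\le N_i$, with $h=1/N$,*
$$
\hat D_{ik}=S_{ik}+\beta_{ik}+\xi_{ik},\qquad S_{ik}=\bar X_{ik}-\bar X_{i,k-1}.
$$
*Here $\bar X_{ik}$ is the average of $X_i$ under a nonrandom probability measure on $I_k$, the terms $\beta_{ik},\xi_{ik}$ are determined by $\mathcal F$ and that half, and $\mathbb E_{\mathcal F}\xi_{ik}=0$. Assume that for some $\mathcal F$-measurable $v_{ik}$ and all vectors $y$,*
$$
\mathbb E_{\mathcal F}\Big(\sum_ky_k\xi_{ik}\Big)^2\le\sum_ky_k^2v_{ik},\qquad 
\|v_{ik}\|_{L^2}\le \frac{C\nu_i(h)}h,\qquad 
\|\mathbb E_{\mathcal F}\beta_{ik}^2\|_{L^2}\le C\delta_i^2h, \tag{9}
$$
*where $\delta_i\le C$ and $\nu_i(h)/h$ is nonincreasing. Then, with $h_i=1/N_i$,*
$$
\|\hat V-V\|_{L^2}\le C\Big[\sum_ia_i(h_i^{1/2}+\delta_i)+\Big\{\sum_i\frac{a_i^2\nu_i(h_i)}{h_i}\Big\}^{1/2}+\sum_i\frac{a_i^2\nu_i(h_i)}{h_i^{3/2}}\Big]. \tag{10}
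$$

**Proof.** Primes refer to second halves. For the pair $(i,j)$, put $h=\max(h_i,h_j)$ and $N=1/h$, and let
$$
q(x,y)=\sum_{k=3}^{N-1}x_k(y_{k-1}+y_k+y_{k+1}).
$$
In Euclidean norms, $|q(x,y)|\le3|x||y|$. Put $M=S+\beta$. By (8) and (9), $\|\mathbb E_{\mathcal F}M_{ik}^2\|_{L^2}\le Ch$. We bound four kinds of terms.

*Discretization.* We claim that
$$
\|q(S_i,S'_j)-\Gamma_{ij}\|_{L^2}\le Ch^{1/2}. \tag{11}
$$
For $N\le3$ this follows from $\|\Gamma_{ij}\|_{L^2}\le1$. Otherwise, let $m_k(t)$ be the mass that the measure defining $\bar X_{ik}$ gives to $[t,1]$, so that $\bar X_{ik}=X_i(0)+\int m_k\,dX_i$. Define $m_k'$ likewise for asset $j$. The $k$th summand of $q(S_i,S_j')$ is
$$
\int g_k\,dX_i\int g_k'\,dX_j,\qquad g_k=m_k-m_{k-1},\quad g_k'=m'_{k+1}-m'_{k-2}.
$$
Both functions take values in $[0,1]$. The function $g_k$ is supported on $I_{k-1}\cup I_k$. The function $g_k'$ equals one there and is supported on $((k-3)h,(k+1)h]$. Hence $g_kg_k'=g_k$.

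The terms of the product that involve a drift have $L^2$ norm at most $Ch^{3/2}$, so their sum over $k$ has norm at most $Ch^{1/2}$. The product of the martingale parts, less $\int g_k\gamma_{ij}\,dt$, has $L^2$ norm at most $Ch$. It is $\mathcal F_{(k+1)h}$-measurable and centered given $\mathcal F_{(k-3)h}$. Such terms are orthogonal when their indices differ by at least four, so their sum also has norm at most $Ch^{1/2}$.

Finally, $\sum_kg_k=m_{N-1}-m_2$ lies in $[0,1]$ and equals one on $(2h,1-2h]$. Thus $\|\sum_k\int g_k\gamma_{ij}\,dt-\Gamma_{ij}\|_{L^2}\le4h$. This proves (11).

*Bias.* Conditional independence and the Cauchy–Schwarz inequality give
$$
\mathbb E\,q(\beta_i,M_j')^2\le9\,\mathbb E\big[\mathbb E_{\mathcal F}|\beta_i|^2\,\mathbb E_{\mathcal F}|M_j'|^2\big]\le C\delta_i^2 .
$$
Similarly, $\mathbb E\,q(S_i,\beta_j')^2\le C\delta_j^2$. With (11) and the triangle inequality, we obtain
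$$
\Big\|\sum_{i,j}w_iw_jq(M_i,M_j')-V\Big\|_{L^2}\le C\sum_ia_i(h_i^{1/2}+\delta_i).
$$

*Terms linear in $\xi$.* Condition on $\mathcal F$ and all second halves. By (9),
$$
\mathbb E\,q(\xi_i,M_j')^2\le3\sum_k\sum_{|l-k|\le1}\mathbb E\big[v_{ik}\,\mathbb E_{\mathcal F}M'^2_{jl}\big]\le \frac{C\nu_i(h)}h\le\frac{C\nu_i(h_i)}{h_i}.
$$
Since $\sum_ja_j=1$, the same bound holds for the second moment of $\sum_jw_jq(\xi_i,M_j')$. Under the same conditioning these sums are independent over $i$ and centered. This yields the second term of (10). The terms $q(M_i,\xi_j')$ are treated symmetrically.

*Terms quadratic in $\xi$.* The variables $q(\xi_i,\xi_j')$ are orthogonal over ordered pairs $(i,j)$. Applying (9) twice gives
$$
\mathbb E\,q(\xi_i,\xi_j')^2\le CN\,\frac{\nu_i(h)}h\,\frac{\nu_j(h)}h\le C\,\frac{\nu_i(h_i)}{h_i^{3/2}}\,\frac{\nu_j(h_j)}{h_j^{3/2}}.
$$
This yields the last term of (10). ∎

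LEMMA 2. *Under Assumption A1, the hypotheses of Lemma 1 hold in each of the following cases.*

*(a) Block means under Assumption A3, with noise level $\nu_i$ and $\delta_i=0$.*

*(b) The estimates (4) under Assumption A2, with noise level $\bar\nu_i$ and $\delta_i=L/n_i$.*

*(c) The estimates (5) under Assumption A2 with $L=0$, with noise level $\nu_i^*(h)$ and $\delta_i=0$.*

**Proof.** We drop the index $i$. In (b) and (c), given $\mathcal F$, the two halves are independent i.i.d. samples of size $m\ge\max(3,n/4)$, and we take $S_k=D_k$. At each $t$, at most two of the $\phi_k(t)$ are nonzero, and $\int\phi_k^2=2/h$.

(a) The choice of $N_i$ ensures that $x=hn/C_2\ge6$. Each block contains at least $x-2$ observations, and hence at least $x/4$ from each half. The block means of the noise are independent, with variances at most $4C_2\eta/(nh)$. This gives (9) with $\beta_k=0$.

(b) The joint density of order statistics factorizes. Given $\mathcal F$ and the anchor times, the $u_J$ are therefore independent, with densities $\varrho(t)/|J|$ on $J$, where $\varrho=|J|f/\int_Jf$. On each stratum, $\varrho\le C$, $|\varrho-1|\le CL|J|$, and $\varrho$ is $CL$-Lipschitz. The conditional mean of (4) is $D_k+\beta_k$, where
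$$
\beta_k=\int\phi_k\Psi,\qquad \Psi(t)=\{\varrho(t)-1\}\{X(t)-X(r_J)\}\quad(t\in J).
$$
Let $\xi_k$ be the remainder, and put $\phi=\sum_ky_k\phi_k$. Apart from a term fixed by the conditioning, $\sum_ky_k\hat D_k$ is the sum over $J$ of
$$
T_J=\varepsilon(r_J)\int_J\phi+|J|\phi(u_J)\{Y(u_J)-Y(r_J)\}.
$$
These terms are conditionally independent, except that the first two share an anchor. The conditional second moment of $T_J$ is at most $C|J|(\eta+\omega_J^2)\int_J\phi^2$, where $\omega_J$ is the oscillation of $X$ on $J$. Let $J(t)$ be the stratum containing $t$. The first inequality in (9) then holds with
$$
v_k=C\int\phi_k(t)^2\,\mathbb E_{\mathcal F}\big[|J(t)|(\eta+\omega_{J(t)}^2)\big]dt. \tag{12}
$$

To control the strata, let $x(t)$ be the smallest integer $x\ge2$ for which each of the intervals $(t-x/n,t)$ and $(t+1/n,t+x/n)$ either contains two times of the half or extends beyond $[0,1]$. Of two consecutive times, one is an anchor. Hence every stratum meeting $[t,t+1/n]$ lies within distance $x(t)/n$ of $t$. Since $f\ge1/C_1$, a binomial tail bound gives
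$$
P(x(t)\ge x\mid\mathcal F)\le Ce^{-cx},
$$
and the same bound holds if only $m-1$ of the draws are used. By (8), the squared oscillation of $X$ within distance $x/n$ of $t$ has $L^2$ norm at most $Cx/n$. Summing over $x$ gives, for $j=0,1,2$,
$$
\mathbb E_{\mathcal F}|J(t)|^j\le Cn^{-j},\qquad \big\|\mathbb E_{\mathcal F}[|J(t)|^j\omega_{J(t)}^2]\big\|_{L^2}\le Cn^{-j-1}. \tag{13}
$$
By (12) and (13), $\|v_k\|_{L^2}\le C\bar\nu/h$.

For the bias, Jensen's inequality gives $\beta_k^2\le h^{-1}\int_{I_{k-1}}\{\Psi(t+h)-\Psi(t)\}^2dt$. It suffices to show that
$$
\big\|\mathbb E_{\mathcal F}\{\Psi(t+h)-\Psi(t)\}^2\big\|_{L^2}\le CL^2h/n^2. \tag{14}
$$
If $h\ge1/n$, this follows from $|\Psi|\le CL|J|\omega_J$ and (13).

Let $h<1/n$, and let $A$ be the event that some time of the half lies in $[t,t+h]$. Off $A$, the two points lie in the same stratum $J$, and
$$
|\Psi(t+h)-\Psi(t)|\le CL|J|\,|X(t+h)-X(t)|+CLh\,\omega_J .
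$$
By (8) and (13), this contributes at most $CL^2(h/n^2+h^2/n)$ to (14).

A draw that lies in $[t,t+h]$ does not affect $x(t)$. A union bound over the draws therefore gives $P(A,\,x(t)\ge x\mid\mathcal F)\le Cnh\,e^{-cx}$. On $A$ we bound $|\Psi(t)|$ and $|\Psi(t+h)|$ separately and sum over $x$ as in (13). The contribution is at most $Cnh\cdot L^2n^{-3}$. This proves (14).

(c) Since $\int\phi_k=0$ and $\int\pi_k=1$, we have $\mathbb E_{\mathcal F}\hat D_k=D_k$, so we take $\beta_k=0$. Put
$$
\kappa=\eta+h,\qquad \tau=\max(h,1/n),\qquad \Lambda=\log(1+\tau/\kappa),\qquad \nu^*=\nu^*(h).
$$
The inequalities $\log(1+x)\le x$ and, for $0\le x\le1$, $\log(1+x)\ge x\log2$ give
$$
\frac1{n^2\Lambda}\le\nu^*,\qquad \frac\kappa n\le\nu^*,\qquad \kappa\Lambda\ge h\log2,\qquad \frac\tau{n\Lambda}\le2\nu^*. \tag{15}
$$
The last of these is immediate for $\tau=1/n$, and for $\tau=h$ it follows from the preceding two.

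As $\tau\le1/4$, the normalizing constant of $\pi_k$ is at least $\Lambda$. With $d_k(t)=\kappa+|t-x_k|$, it follows that
$$
\int\pi_kd_k\le\frac{2\tau}\Lambda,\qquad \int\pi_k^2d_k\le\frac1\Lambda,\qquad \sum_k\pi_k(t)\le\frac2{\kappa\Lambda}+\frac2h\le\frac Ch. \tag{16}
$$

The sum $\sum_ky_k\hat D_k$ is a U-statistic with kernel $U=\sum_ky_k\phi_k(t)\pi_k(t')\{Y(t)-Y(t')\}$. Its projections on the first and second observations are
$$
U_1=\sum_ky_k\phi_k(t)\Big\{Y(t)-\int\pi_kX\Big\},\qquad U_2=\sum_ky_k\pi_k(t')D_k .
$$
By the decomposition of Hoeffding (1948), its conditional variance is at most
$$
Cn^{-1}\mathbb E_{\mathcal F}(U_1^2+U_2^2)+Cn^{-2}\mathbb E_{\mathcal F}U^2 .
$$
Apply Jensen's inequality to $U_1$, and the Cauchy–Schwarz inequality with (16) to $U_2$. The first inequality in (9) then holds with
$$
v_k=C\iint\phi_k(t)^2\Big\{\frac{\pi_k(t')}n+\frac{\pi_k(t')^2}{n^2}\Big\}\big[\eta+\{X(t)-X(t')\}^2\big]dt\,dt'+\frac{CD_k^2}{nh}.
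$$
For $t$ in the support of $\phi_k$, the square bracket has $L^2$ norm at most $Cd_k(t')$. By (15) and (16),
$$
\|v_k\|_{L^2}\le\frac Ch\Big(\frac\tau{n\Lambda}+\frac1{n^2\Lambda}+\frac hn\Big)\le\frac{C\nu^*}h. \qquad∎
$$

### 6.2. Lower Bounds

Let $g_{i\ell}$ be the distance from $t_{i\ell}$ to the nearest of $0$ and the other times of asset $i$.

LEMMA 3. *Let the times be fixed, or independent and uniform. The following bounds hold over the models satisfying Assumption A1, even if the noise is required to be Gaussian.*

*(a) Let each $h_i$ be zero or the reciprocal of a positive integer, and suppose that*
$$
\sum_{i:\,h_i>0}h_i^2\sum_\ell\mathbb E\frac1{\max(g_{i\ell},\eta_i,h_i)}\le C. \tag{17}
$$
*Then $\mathcal M\ge c\sum_ia_ih_i^{1/2}$.*

*(b) For fixed times, $\mathcal M\ge c\sum_ia_in_i^{-1/2}$.*

**Proof.** *The models.* Let $F,G,W_1,\dots,W_p$ be independent Brownian motions, independent of the times. For asset $i$, cut $[0,1]$ into blocks of length $h_i$, and declare some of them active. In (a), all blocks are active. In (b), take $h_i=1/(2n_i)$, and let the active blocks be those containing no time of asset $i$. In both cases at least half of the blocks are active.

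Let $e_i(t)$ be the indicator of the first halves of the active blocks. On the second half of an active block, let $\lambda_i(t)$ equal $2h_i^{-1/2}$ times the increment of $F$ over the first half. Elsewhere put $\lambda_i(t)=0$. If $h_i=0$, put $e_i=\lambda_i=0$.

For $\theta\in[0,1]$, let $X(0)=0$, let the noises be $N(0,\eta_i)$, and set
$$
dX_i=\tfrac14\operatorname{sign}(w_i)\big[(1+\theta h_i^{1/2}e_i)\,dF+\lambda_i\,dG+dW_i\big].
$$
Each $\lambda_i(t)$ is adapted and is either zero or $N(0,2)$. Hence $\|\gamma_{ii}(t)\|_{L^2}\le(5+2\sqrt3)/16<1$, and Assumption A1 holds.

The target has the form $V=V_\theta+\Xi(F)$, where $\Xi$ does not depend on $\theta$ and
$$
V_\theta=\frac1{16}\int_0^1\Big(1+\theta\sum_ia_ih_i^{1/2}e_i(t)\Big)^2dt
$$
is nonrandom. Since $\int e_i\ge1/4$ when $h_i>0$,
$$
V_\theta-V_0\ge\frac\theta{32}\sum_ia_ih_i^{1/2}. \tag{18}
$$

*The divergence.* Define
$$
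\tilde G(t)=G(t)+\theta t,\qquad H_i(t)=h_i^{1/2}\int_0^te_i\,dF-\int_0^t\lambda_i\,ds .
$$
Then
$$
4\operatorname{sign}(w_i)X_i(t)=F(t)+\int_0^t\lambda_i\,d\tilde G+\theta H_i(t)+W_i(t). \tag{19}
$$
Thus a single drift in $G$ absorbs the perturbations of all assets, up to the remainders $\theta H_i$. By the definition of $\lambda_i$, the process $H_i$ vanishes at all block endpoints and on inactive blocks. Within a block, it is $h_i^{1/2}$ times the integral against $dF$ of a nonrandom function bounded by one. It follows that
$$
\mathbb EH_i(t)^2\le h_i^2,\qquad \mathbb E\{H_i(t)-H_i(s)\}^2\le Ch_i\min(h_i,|t-s|). \tag{20}
$$

Give the estimator the paths of $F$ and $\tilde G$ in addition to the data. This can only reduce the minimax risk, and it makes $\Xi(F)$ known. The Kullback–Leibler divergence between the laws of $(F,\tilde G)$ under $\theta$ and under $0$ is $\theta^2/2$.

Given these paths and the times, (19) shows that the assets are independent Gaussian shift experiments. The shift is $\theta z_i$, where $z_i=(H_i(t_{i\ell}))_\ell$. The covariance is $\Sigma_i=K_i+16\eta_iI$, where $K_i=(\min(t_{i\ell},t_{i\ell'}))_{\ell,\ell'}$. The total divergence is therefore
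$$
\frac{\theta^2}2\Big\{1+\sum_i\mathbb E\big[z_i^T\Sigma_i^{-1}z_i\big]\Big\}. \tag{21}
$$
In case (b), every $z_i$ is zero.

In case (a), consider an asset with $h_i>0$ and drop the index $i$. With $z_0=t_0=0$, we have
$$
z^TK^{-1}z=\sum_\ell\frac{(z_\ell-z_{\ell-1})^2}{t_\ell-t_{\ell-1}} .
$$
If $\eta\le h$, then (20) bounds its expectation given the times by $Ch^2\sum_\ell1/\max(g_\ell,h)$. If $\eta>h$, write $z=z'+z''$ with $z'_\ell=z_\ell1\{g_\ell>\eta\}$. Then
$$
z^T\Sigma^{-1}z\le2z'^TK^{-1}z'+\frac{2|z''|^2}\eta\le8\sum_\ell\frac{z_\ell^2}{\max(g_\ell,\eta)} .
$$
By (17) and (20), the divergence (21) is thus at most $C\theta^2$.

*Conclusion.* Choose a constant $\theta>0$ for which the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator then has mean absolute error at least $(V_\theta-V_0)/4$ under one of the two models. The lemma follows from (18). ∎

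### 6.3. Proofs of the Main Results

**Proof of Theorems 1–3.** The equations (6) imply
$$
\sum_ia_ib_i^{1/2}=R,\qquad \sum_i\frac{a_i^2\nu_i(b_i)}{b_i}=R^2,\qquad \sum_i\frac{a_i^2\nu_i(b_i)}{b_i^{3/2}}=R, \tag{22}
$$
where assets with $\nu_i=0$ are omitted. For random times, $b_i\le h_i\le2b_i$. For fixed times, $b_i\le h_i\le C\max(b_i,1/n_i)$. The three upper bounds now follow from Lemmas 1 and 2, equation (22), and the monotonicity of $\nu_i(h)/h$.

For the lower bounds, take $h_i=1/\lceil1/b_i\rceil\in[b_i/2,b_i]$ in Lemma 3(a), with $h_i=0$ if $b_i=0$. With $b_i=b_i(\nu)$, the left side of (17) is at most $\sum_in_ib_i^2/\eta_i\le1$. By (22), $\mathcal M\ge cR(\nu)$, both for uniform times and for any fixed times. Uniform times satisfy Assumption A2 for every $L$, so this proves the lower bound in Theorem 1. Its last assertion follows because $\bar\nu_i\le2\nu_i$ when $\eta_i\ge1/n_i$. Together with Lemma 3(b), we also obtain the lower bound in Theorem 2.

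For Theorem 3, take $b_i=b_i^*$. For any one of the $n_i$ unordered uniform draws, the distance $g$ to the nearest of $0$ and the other draws satisfies $P(g\le x)\le\min(2n_ix,1)$. Hence for $\kappa>0$,
$$
\mathbb E\frac1{\max(g,\kappa)}=\int_\kappa^\infty\frac{P(g\le x)}{x^2}\,dx\le C\int_\kappa^\infty\frac{n_i\,dx}{x(1+n_ix)}=Cn_i\log\Big(1+\frac1{n_i\kappa}\Big).
$$
Apply this with $\kappa=\max(\eta_i,h_i)\ge(\eta_i+h_i)/2$. The left side of (17) is then at most $C\sum_ih_i^2/\nu_i^*(h_i)$, which is at most $C$ by (6) and monotonicity. Lemma 3(a) and (22) give $\mathcal M\ge cR^*$. ∎

**Proof of Theorem 4.** Put $N=\lceil(4K)^{2/3}\sqrt n\rceil$ and $\theta=N^{-1/2}$, and let $n$ be large enough that $N\le n$. Let $P_0$ and $P_1$ be the models with $\sigma^2=1/2$ and $\sigma^2=(1+\theta)/2$.

A Brownian path is its linear interpolation on $N$ equal blocks plus independent Brownian bridges. Let $P_*$ be the law in which the $N$ block increments are distributed as under $P_1$ and the bridges as under $P_0$. Write $T=w^T\check\Gamma w$, and let $r$ be the supremum in the theorem.

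We use the following identity for centered Gaussian laws with covariances $\Sigma+\Delta$ and $\Sigma$. With $E=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ of spectral norm less than one, their chi-square divergence is $\det(I-E^2)^{-1/2}-1$. This is at most $2\|E\|_F^2$ when the Frobenius norm satisfies $\|E\|_F\le1/2$.

The laws $P_*$ and $P_0$ differ only in the $N$ increments, so
$$
1+\chi^2(P_*,P_0)\le(1-\theta^2)^{-N/2}\le e .
$$
By the Cauchy–Schwarz inequality, $|\mathbb E_*T-1/2|\le\sqrt e\,r$. Also $|\mathbb E_1T-(1+\theta)/2|\le r$.

Now compare $P_*$ with $P_1$ on the data of two assets, or of one. The noise ensures $\Sigma\succeq I$. The entries of $\Delta$ are at most $\theta/(8N)$ in absolute value and vanish unless both times lie in the same block. Each block contains at most $4n/N$ of these observations. Therefore
$$
\|E\|_F\le\frac{\theta n}{2N^{3/2}}\le\frac12 .
$$
Because $\check\Gamma$ is pairwise, the Cauchy–Schwarz inequality gives
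$$
|\mathbb E_*\check\Gamma_{ij}-\mathbb E_1\check\Gamma_{ij}|\le Kn^{-1/4}\cdot\frac{\theta n}{N^{3/2}}\le\frac\theta4 .
$$
Averaging over $i,j$ yields $|\mathbb E_*T-\mathbb E_1T|\le\theta/4$. Combining the three bounds, we find $\theta/2\le(1+\sqrt e)r+\theta/4$. Hence $r\ge c\theta\ge cK^{-1/3}n^{-1/4}$. ∎

**Proof of Corollary 1.** The first claim is Theorem 2. For the second, all $b_i^*$ equal a common value $b$, and $R^*=b^{1/2}$ by (22). Put $z=n\eta$. By (6), $x=nb$ solves $\Phi(x)=1$, where
$$
\Phi(x)=px^2\log\{1+1/(z+x)\}.
$$
Let $\Lambda_0=\log\{1+1/(z+p^{-1/2})\}$ and $x_0=(p\Lambda_0)^{-1/2}$. Since $\Phi(x)/x$ is increasing, it suffices to show that $\Phi(x_0)\asymp1$. This is equivalent to $\log\{1+1/(z+x_0)\}\asymp\Lambda_0$.

From $1/(2+z)\le\Lambda_0\le\sqrt p$ we get $p^{-3/4}\le x_0\le C(z+p^{-1/2})$. If $z\ge p^{-1/2}$, then $z+x_0\asymp z+p^{-1/2}$, and the claim follows. If $z<p^{-1/2}$, both logarithms are of order $\log(1+p)$. ∎
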